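# Retrieving a Tensor of Low Multilinear Rank From Kronecker-Structured Block Rows of Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

Hendrikx and De Lathauwer gave conditions for retrieving a tensor of order $N$ and low multilinear rank from $N+1$ Kronecker-structured block rows, $N$ of which leave a mode uncompressed. We treat any number of block rows of any dimensions, for exact data and generic generating matrices chosen independently of the tensor. For a generic tensor, we give $N+1$ explicit inequalities that are necessary for unique retrieval and that become sufficient when strengthened by a factor depending only on $N$. We show that the original conditions fail for certain non-generic tensors, and we give a second criterion for the retrieval of every tensor of bounded multilinear rank. It is sharp in the same sense if one block row is at least as large as the core in each mode, or if all tensor dimensions are at least the number of core entries. As a consequence, for $N\ge3$, dimensions $I$, large rank bound $R$ and $(\log_2R)^{2N}\le M\le R$, the least number of measurements with which $M$ block rows retrieve each tensor is of order $IR(\log R/\log M)^{N-2}+R^N$.

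**Keywords:** tensor, multilinear rank, compressed sensing, Kronecker, linear system, identifiability

## 1. INTRODUCTION

Large tensors are often observed only through linear measurements. Measurements that act on each mode separately are attractive, because they are cheap to store and to apply. Collecting $M$ such compressions of $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ gives

$$\mathcal B^{(m)}=\mathcal X\cdot_1\mathbf A^{(m,1)}\cdots\cdot_N\mathbf A^{(m,N)}\quad\text{for }m=1,\dots,M,\tag{1}$$

with generating matrices $\mathbf A^{(m,n)}\in\mathbb R^{P_{mn}\times I_n}$. This is a block row Kronecker-structured (BRKS) linear system: its coefficient matrix $\mathbf A$ is a stack of $M$ Kronecker products, which we call blocks. We ask for which dimensions $P_{mn}$ the system determines a tensor of multilinear rank $\mathbf R=(R_1,\dots,R_N)$, and hence its multilinear singular value decomposition (MLSVD).

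Hendrikx and De Lathauwer [1, Theorems 1 and 2] studied the layout in which block $n$ yields the $n$th factor matrix and block $N+1$ yields the core. Their generic conditions are

$$P_{nn}\ge I_n,\qquad\prod_{k\ne n}\min(P_{nk},R_k)\ge R_n,\qquad P_{N+1,n}\ge R_n\quad\text{for }n=1,\dots,N.\tag{2}$$

These conditions do not cover systems in which all modes are compressed, or in which several blocks contribute to the same factor. Moreover, although they suffice for a generic core, they do not suffice for every core. Section 3.3 contains a counterexample.

In this paper, we allow an arbitrary layout. Theorem 2 determines, up to a factor depending only on $N$, when a generic tensor can be retrieved. It places no restriction on the number of blocks, their dimensions or the tensor dimensions. Theorem 3 does the same for the retrieval of every tensor of multilinear rank at most $\mathbf R$. It assumes either a block satisfying the last condition in (2) or $I_n\ge R_1\cdots R_N$ for all $n$, and we show that this assumption cannot simply be dropped. Theorem 4 derives optimal measurement counts from the criterion. All results concern exact data, and the tensor is fixed before the generating matrices are drawn. They are uniqueness results; we give an algorithm only for systems that contain enough uncompressed blocks and a block for the core.

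Earlier guarantees concern particular block dimensions. Caiafa and Cichocki [2] reconstruct a tensor from $N$ blocks with shared generating matrices, using $NIR^{N-1}$ measurements when $I_n=I$ and $R_n=R$. Haselby et al. [3], building on [1] and on Sun et al. [4], prove error bounds for tensors of approximately low rank. For fixed order and accuracy, their Kronecker scheme uses on the order of $IR^{N-1}$ measurements up to logarithms. Khatri–Rao sketches, analyzed in [3, 5, 6], are more economical, but each of their columns is a separate block in (1), so at least $R$ blocks per mode are needed. When all $P_{mn}=1$, a theorem of Gesmundo, Grosdos and Uschmajew [7] shows that one measurement more than the dimension of the model suffices. That theorem does not apply to larger blocks, whose rows are not independently generic. Our criteria cover these layouts, with independent generating matrices, and the layouts between them. They do not replace the error bounds in [2–6] or the exact count in [7].

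Several ingredients of the proofs are classical. Lemma 1 is a discrete version of results on covering by sequences of boxes [8]. The reduction to lower sets in Lemma 2 is the idea behind generic initial ideals [9, Section 15.9]. The subspace inequality in Theorem 1 has the form of the Brascamp–Lieb condition [10]. Using one extra measurement to pass from finitely many solutions to a single one is standard [7, 11]. The main new steps are an allocation of rows that loses only a constant factor (Lemma 2) and a dimension count that varies one mode of every block at a time (Lemma 3).

After fixing notation, we study BRKS systems on a linear subspace in Section 2. Section 3 contains the conditions for MLSVD retrieval, and Section 4 the measurement counts.

### 1.1. Notations and Definitions

We write $[a]=\{1,\dots,a\}$ and assume $N\ge2$. The column space and row space of the mode-$n$ unfolding $\mathbf X_{[n]}$ are denoted by $U_n$ and $V_n$. Their common dimension is the $n$th entry of the multilinear rank, and $V_n\subseteq\bigotimes_{k\ne n}U_k$. We put $U=\bigotimes_nU_n$. Equation (1) unfolds to

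$$\mathbf B^{(m)}_{[n]}=\mathbf A^{(m,n)}\mathbf X_{[n]}\mathbf K^{(m,n)\mathrm T}\quad\text{with}\quad\mathbf K^{(m,n)}=\bigotimes_{k\ne n}\mathbf A^{(m,k)}.\tag{3}$$

A tensor $\mathcal X$ *can be retrieved* if no other solution of (1) has multilinear rank entrywise at most that of $\mathcal X$. Throughout, $\mathbf R$ is the multilinear rank of some nonzero tensor. A *core block* is a block with $P_{mn}\ge R_n$ for all $n$.

A property holds *generically* if it holds outside a Lebesgue null set. A generic tensor of multilinear rank $\mathbf R$ is $\mathcal S\cdot_1\mathbf U^{(1)}\cdots\cdot_N\mathbf U^{(N)}$ with generic $\mathcal S\in\mathbb R^{R_1\times\cdots\times R_N}$ and $\mathbf U^{(n)}\in\mathbb R^{I_n\times R_n}$.

The *coverage* of a box with side lengths $\mathbf a$ is

$$\varphi(\mathbf a)=\sum_{m=1}^M\prod_n\min\left(\frac{P_{mn}}{a_n},1\right).$$

Each block contributes at most 1 to this sum.

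We use the following standard facts.

- Images and closures of semialgebraic sets have no larger dimension. If all nonempty fibers of a semialgebraic map have dimension at most (at least) $e$, then the dimension of its domain is at most (at least) that of its image plus $e$. A lower-dimensional semialgebraic subset of a manifold is a null set [12].
- A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. This is Borel's theorem [13, Theorem 10.4].
- The tensors of multilinear rank $\mathbf R$ form a manifold, onto which the full-rank parameters $(\mathcal S,\mathbf U^{(1)},\dots,\mathbf U^{(N)})$ map submersively. Its tangent space at $\mathcal X$ is $U\oplus\bigoplus_n(U_n^\perp\otimes V_n)$, with $U_n^\perp$ placed in mode $n$ [14].

## 2. SOLVING A BRKS LINEAR SYSTEM ON A SUBSPACE

In this section the number of modes is $d$. A family of block dimensions *resolves* a subspace if the coefficient matrix is injective on that subspace for some choice of generating matrices. A maximal minor is then a nonzero polynomial, so injectivity holds generically. A finite set of multi-indices is resolved if the space of tensors supported on it is resolved.

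We will use the following *splitting rule*. Partition the indices of one mode into parts, and distribute the rows that each block has in this mode among the parts. If the portion of an index set lying in each part is resolved by the dimensions allocated to that part, then the whole set is resolved. Indeed, let each row be supported on its own part and choose all remaining entries generically. The system then separates into one injective system per part.

### 2.1. Resolving a Box

**Lemma 1.** *Let $\mathbf b\in\mathbb N^d$ and $\varphi(\mathbf b)\ge4^d$. Then $\prod_k[b_k]$ is covered by product sets $S_{m1}\times\cdots\times S_{md}$, one per block, with $|S_{mk}|\le P_{mk}$. In particular, the box is resolved.*

*Proof:* We prove the claim with threshold $c_d\le4^d$, where $c_1=1$ and $c_d=4c_{d-1}+2$. The case $d=1$ is clear.

Let $c=c_{d-1}$. For $j\ge0$, group the blocks with $\min(P_{m1}/b_1,1)\in(2^{-j-1},2^{-j}]$, and let $W_j$ be their coverage of $(b_2,\dots,b_d)$. Greedy selection yields at least $(W_j-c)/(c+1)$ disjoint subgroups with coverage at least $c$. By induction, each subgroup covers any $\lceil2^{-j-1}b_1\rceil$ mode-1 slices. Since $\varphi(\mathbf b)\le\sum_j2^{-j}W_j$, the subgroups together can cover at least

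$$b_1\sum_{j\ge0}2^{-j-1}\frac{W_j-c}{c+1}\ge b_1\frac{\varphi(\mathbf b)/2-c}{c+1}\ge b_1$$

slices. Generating matrices that select the indices in $S_{mk}$ then observe every entry. ∎

### 2.2. Resolving an Arbitrary Subspace

Up to a constant, boxes are the hardest subspaces to resolve.

**Lemma 2.** *There is a constant $\Gamma_d\ge1$ with the following property. Let $0\le g\le d$, and let $V\subseteq\bigotimes_{k\le g}\mathbb R^{R_k}$ have dimension at most $r\in\mathbb N$. Call $\mathbf a\in\mathbb N^d$ admissible if*

$$a_k\le R_k\ \ (k\le g),\qquad\prod_{k\le g}a_k\le r,\qquad a_k=J_k\ \ (k>g).$$

*If $\varphi(\mathbf a)\ge\Gamma_d$ for all admissible $\mathbf a$, then $V\otimes\bigotimes_{k>g}\mathbb R^{J_k}$ is resolved.*

*Proof:* **Step 1: reduction to lower sets.** A set $D\subset\mathbb N^g$ is a lower set if it is closed under decreasing any coordinate.

Consider the complex subspaces $V'$ of dimension $\dim V$ for which no complex generating matrices give injectivity on $V'\otimes\bigotimes_{k>g}\mathbb C^{J_k}$. They form a closed subset of a Grassmannian, invariant under $\prod_{k\le g}\mathrm{GL}(R_k)$. If this subset is nonempty, Borel's theorem provides a member fixed by all tuples of invertible upper triangular matrices. The diagonal matrices act with distinct characters on the standard basis tensors, so this member is spanned by such tensors. Invariance under the elementary triangular matrices shows that their indices form a lower set.

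It therefore suffices to resolve $D\times\prod_{k>g}[J_k]$ for every lower set $D\subseteq\prod_{k\le g}[R_k]$ with $|D|\le r$. The conclusion over $\mathbb R$ follows because a nonzero polynomial does not vanish at all real points.

We prove this statement by induction on $g$, with thresholds

$$\gamma_0=4^d,\qquad\gamma_g=24\cdot4^g(\gamma_{g-1}+\varepsilon_g),\qquad\varepsilon_g=\sup_{s\ge1}\frac{2(1+\log_2s)^g}{s^{1/g}}<\infty,$$

and take $\Gamma_d=\gamma_d$. Lemma 1 gives the case $g=0$.

**Step 2: preparation.** Let $g\ge1$, and let $\tau$ be the largest power of two with $\tau^g\le r$. For $k\le g$, discard rows so that $P_{mk}$ becomes the largest power of two not exceeding $\min(P_{mk},r)$. This reduces the coverage of admissible boxes by a factor of at most $2^g$.

We now process the modes $n=1,\dots,g$ in turn. Round $n$ resolves the elements $\mathbf z\in D$ with $z_n>\tau$ and removes them from $D$. The rows left for the remaining elements will retain at least half of each coverage, and their numbers will still be powers of two. Thus every admissible box has coverage at least $24(\gamma_{g-1}+\varepsilon_g)$ at all times.

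**Step 3: splitting the indices of mode $n$.** Divide these indices into the head $[\tau]$ and the levels $(x,2x]$ for $x=\tau,2\tau,4\tau,\dots$. Let $D_x$ be the slice of $D$ at index $x$, which is a lower set in $g-1$ modes. The portion of $D$ in level $x$ lies in $(x,2x]\times D_x$, so we keep only levels with $D_x\ne\emptyset$.

All slices with index at most $x$ contain $D_x$. Hence $x|D_x|\le r$, and summing over the disjoint intervals $(x/2,x]$ gives $\sum_xx|D_x|\le2r$. Put $b_x=\min(R_n,\lfloor r/|D_x|\rfloor)\ge x$. Then

$$\sum_x\frac{x}{b_x}\le\sum_x\frac{x}{R_n}+\sum_x\frac{2x|D_x|}{r}\le6.$$

Let $h_x$ be the power of two in $[12b_x/x,\,24b_x/x)$, so that $\sum_x1/h_x\le1/2$. Assign the odd integers to the head and a residue class modulo $h_x$ to level $x$, with all classes disjoint. As in the proof of Kraft's inequality, this can be done in order of increasing modulus: at each stage, the unused integers form a nonempty union of classes of the current modulus.

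**Step 4: distributing the rows.** Call $(P_{m1},\dots,P_{mg})$ the type of a block. There are at most $(1+\log_2r)^g$ types. Fix a type and write $p=P_{mn}$. Order its blocks by nonincreasing weight

$$w_m=\prod_{k>g}\min(P_{mk}/J_k,1)\le1,$$

and let $W$ be their total weight. Number their mode-$n$ rows $1,2,\dots$, block after block. Give each row to the part whose residue class contains its number, if there is one.

Consider a class of modulus $h$. If $p\ge h$, it receives exactly $p/h$ rows of every block. If $p<h$, it receives one row of every $(h/p)$th block, starting among the first $h/p$ blocks. Since the weights are nonincreasing, these blocks have total weight at least $(p/h)W-1$. The term $-1$ is not needed for the head, whose class starts at the first row. The head therefore retains at least half of each coverage, as required in Step 2.

If level $x$ receives $p_m$ rows of block $m$, then in both cases

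$$\sum_mw_m\min\left(\frac{p_m}{x},1\right)\ge W\min\left(\frac{p}{h_xx},1\right)-\frac1x\ge\frac W{24}\min\left(\frac p{b_x},1\right)-\frac1\tau.\tag{4}$$

Take integers $a_k\le R_k$ for $k\le g$, $k\ne n$, whose product is at most $|D_x|$. With $a_n=b_x$ and $a_k=J_k$ for $k>g$, they form an admissible box $\mathbf a$. Multiply (4) by $\prod_{k\le g,\,k\ne n}\min(P_{mk}/a_k,1)$, which is constant on the type and at most 1, and sum over the types. The rows given to level $x$ then cover the box obtained from $\mathbf a$ by replacing $b_x$ by $x$ with coverage at least

$$\frac{\varphi(\mathbf a)}{24}-\frac{(1+\log_2r)^g}{\tau}\ge\gamma_{g-1}.$$

Here we used $\tau>r^{1/g}/2$. The induction hypothesis, with $r$ replaced by $|D_x|$ and with $J_n=x$, shows that level $x$ is resolved.

**Step 5: conclusion.** After $g$ rounds, the remaining indices lie in the admissible box with sides $\min(\tau,R_k)$ for $k\le g$. Its coverage is at least $\gamma_{g-1}\ge4^d$, so Lemma 1 resolves it. Applying the splitting rule to rounds $g,\dots,1$ completes the proof. ∎

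## 3. RETRIEVING AN MLSVD FROM A BRKS LINEAR SYSTEM

If all $P_{mn}$ are small, no single block reveals $U_n$. We therefore exclude competing solutions by counting dimensions.

### 3.1. Determining the Factor Matrices

For a set $\mathcal F$ of blocks, define

$$\mu_n(\mathcal F)=\min_{0\ne Z\subseteq V_n}\ \sum_{m\in\mathcal F}\min\left(\frac{P_{mn}}{I_n},1\right)\frac{\dim(\mathbf K^{(m,n)}Z)}{\dim Z},$$

where $Z$ ranges over subspaces. We write $\mu_n$ when $\mathcal F$ contains all blocks. This quantity does not depend on the matrices $\mathbf A^{(m,n)}$ of mode $n$.

**Lemma 3.** *Fix $\mathcal X\neq0$, a mode $n$, a set of blocks $\mathcal F$ and positive integers $c$ and $\rho$.*

1) *If $\mathcal F$, with $P_{mn}$ replaced by $\min(P_{mn},I_n)$, resolves $\mathbb R^{cI_n}\otimes V_n$, then generically $\mu_n(\mathcal F)\ge c$.*
2) *Suppose that generically $\mu_n(\mathcal F)\ge c$. Let $Y$ be a fixed semialgebraic set of tensors with $\dim Y<c\rho I_n$. Suppose that, for each $\mathcal D\in Y$, the row space of $\mathbf D_{[n]}$ contains a $\rho$-dimensional subspace of $V_n$. Then generically no element of $Y$ is annihilated by all blocks in $\mathcal F$.*

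*Proof:* Part 1): On $\mathbb R^{cI_n}\otimes Z$, block $m$ has rank at most $\min(P_{mn},I_n)\dim(\mathbf K^{(m,n)}Z)$. Injectivity forces these ranks to sum to at least $cI_n\dim Z$, for all $Z$ simultaneously.

Part 2): Fix the generating matrices of the modes $k\ne n$ such that $\mu_n(\mathcal F)\ge c$. For each $\mathcal D\in Y$, the equations $\mathbf A^{(m,n)}\mathbf D_{[n]}\mathbf K^{(m,n)\mathrm T}=\mathbf 0$, $m\in\mathcal F$, are linear in the mode-$n$ matrices. Their solution space has codimension

$$\sum_{m\in\mathcal F}P_{mn}\operatorname{rank}\left(\mathbf D_{[n]}\mathbf K^{(m,n)\mathrm T}\right)\ge c\rho I_n>\dim Y.$$

The union of these spaces over $Y$ is therefore a null set. Fubini's theorem finishes the proof. ∎

### 3.2. Algorithm

When enough blocks are uncompressed, the algorithm of [1] applies after concatenating them. Suppose that there is a core block, and let $\mathcal L_n=\{m:P_{mn}\ge I_n\}$.

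**Algorithm 1:** MLSVD from several uncompressed blocks per mode.

1. For each $n$ and each $m\in\mathcal L_n$, solve (3) for $\mathbf X_{[n]}\mathbf K^{(m,n)\mathrm T}$.
2. For each $n$, compute an orthonormal basis of the joint column space of these matrices.
3. Solve the core block for the core in these bases, and compute the MLSVD of this core.

If the dimensions $(P_{mk})_{k\ne n}$, $m\in\mathcal L_n$, resolve $V_n$ for every $n$, then step 2 generically returns $U_n$ and step 3 returns $\mathcal X$. The mode-$n$ space of any solution contains the computed columns, so $\mathcal X$ can also be retrieved in the sense of Section 1.1.

### 3.3. Conditions for MLSVD Retrieval

We first give conditions for an individual tensor. We then turn them into conditions on the dimensions alone.

**Theorem 1.** *Let $\mathcal X$ have multilinear rank $\mathbf R$.*

1) *If $\mathcal X$ can be retrieved for given generating matrices, then $\mathbf A$ is injective on $U$ and $\mu_n\ge1$ for all $n$.*
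2) *Assume that there is a core block, or that $I_n\ge R_1\cdots R_N$ for all $n$. If generically $\mathbf A$ is injective on $U$ and $\mu_n\ge N+1$ for all $n$, then $\mathcal X$ can generically be retrieved.*

*Proof:* Part 1): Adding an element of $U$ or of $\mathbb R^{I_n}\otimes V_n$ to $\mathcal X$ does not increase its multilinear rank. Hence $\mathbf A$ is injective on each of these spaces. The rank count in Lemma 3, part 1), gives $\mu_n\ge1$.

Part 2): Let $\mathcal X'\ne\mathcal X$ be a competing solution. Choose $R_k$-dimensional spaces $U_k'$ with $\mathcal X'\in\bigotimes_kU_k'$, and put $\rho_k=R_k-\dim(U_k\cap U_k')$. Injectivity on $U$ excludes the case in which all $\rho_k$ vanish. It suffices to exclude each of the finitely many other tuples $(\rho_k)$. Fix one, and choose $n$ maximizing $\rho_nI_n$.

The space $Z=\{\mathbf X_{[n]}^{\mathrm T}\mathbf y:\mathbf y\perp U_n'\}\subseteq V_n$ has dimension $\dim(U_n+U_n')-R_n=\rho_n$. It lies in the row space of $\mathbf X_{[n]}-\mathbf X'_{[n]}$.

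Choosing $U_k\cap U_k'$ takes $\rho_k(R_k-\rho_k)$ parameters, and extending it to $U_k'$ takes $\rho_k(I_k-R_k)$ more. The tuples $(U_k')$ thus form a set of dimension at most

$$\sum_k\rho_k(I_k-\rho_k)<N\rho_nI_n.\tag{5}$$

If $I_n\ge R_1\cdots R_N$, then all differences $\mathcal X-\mathcal X'$ with $\mathcal X'\in\bigotimes_kU'_k$ form a set of dimension less than $(N+1)\rho_nI_n$. Lemma 3 with $c=N+1$ excludes them.

If there is a core block, fix its matrices first, such that they are injective on the spaces $U_k$. The tensor observed by this block has multilinear rank $\mathbf R$. If $\mathcal X'$ gives the same observation, these matrices must also be injective on the spaces $U_k'$. Consequently $(U_k')$ determines $\mathcal X'$, and (5) bounds the dimension of the set of differences. The other blocks form a set $\mathcal F$ with $\mu_n(\mathcal F)\ge\mu_n-1\ge N$. Lemma 3 with $c=N$ applies. ∎

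For generic tensors, the relevant quantities are $\varphi(\mathbf R)$ and

$$\psi_n=\sum_{m=1}^M\min\left(\frac{P_{mn}}{I_n},1\right)\min\left(\frac{Q_{mn}}{R_n},1\right)\quad\text{with}\quad Q_{mn}=\prod_{k\ne n}\min(P_{mk},R_k).$$

The conditions in (2) say exactly that block $n$ alone contributes 1 to $\psi_n$ and that block $N+1$ alone contributes 1 to $\varphi(\mathbf R)$. The next theorem shows that, up to a constant, only the sums matter.

**Theorem 2.** *Consider a BRKS system with any number of blocks of any dimensions, and put $\psi=\min(\varphi(\mathbf R),\psi_1,\dots,\psi_N)$.*

1) *If $\psi<1$, then no tensor of multilinear rank $\mathbf R$ can be retrieved, for any generating matrices.*
2) *If $\psi\ge(N+1)4^{N+2}$, then a generic tensor of multilinear rank $\mathbf R$ can be retrieved with generic generating matrices.*

*Proof:* Part 1): The rank of $\mathbf A$ on $U$ is at most $\varphi(\mathbf R)\dim U$, and the choice $Z=V_n$ gives $\mu_n\le\psi_n$. Apply Theorem 1.

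Part 2): **Step 1: dividing the blocks.** Set one block aside. Consider the weights $t_m\in[0,1]$ on the other blocks for which each of the $N+1$ sums defining $\psi$ is exactly halved. They form a nonempty polytope, and a vertex has at most $N+1$ fractional coordinates. At a vertex, let $\mathcal C=\{m:t_m=1\}$ and $\mathcal F=\{m:t_m=0\}$. On each of these sets, all $N+1$ sums are at least

$$\frac{\psi-1}{2}-(N+1)\ge16N\lambda\quad\text{with}\quad\lambda=2\cdot4^{N-1}.$$

In particular, $\mathcal C$ resolves $U$ by Lemma 1.

**Step 2: generically $\mu_n(\mathcal F)\ge N$.** Apply Lemma 1 with $d=2$ to the box $(NI_n,\lambda R_n)$ and the dimensions $(\min(P_{mn},I_n),\min(Q_{mn},R_n))$, $m\in\mathcal F$. The coverage is at least 16. We obtain sets $S_m\subseteq[NI_n]$ with $|S_m|\le\min(P_{mn},I_n)$ and

$$\sum_{m:\,j\in S_m}Q_{mn}\ge\lambda R_n\quad\text{for every }j\in[NI_n].$$

We claim that, for each $j$, the matrices $\mathbf K^{(m,n)}$ with $j\in S_m$ generically have joint rank at least $R_n$ on $\bigotimes_{k\ne n}U_k$. Let $\Omega\ge R_n$ be the dimension of this space. If $\Omega\le2R_n$, their coverage of $(R_k)_{k\ne n}$ is at least $4^{N-1}$, and Lemma 1 gives rank $\Omega$. Otherwise, let each block independently select a uniformly random set of $\min(P_{mk},R_k)$ coordinates of each $U_k$. The expected number of selected entries is at least $\Omega(1-e^{-2R_n/\Omega})\ge R_n$. Some selection attains this number, which proves the claim.

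For a generic core, $V_n$ is a generic $R_n$-dimensional subspace of $\bigotimes_{k\ne n}U_k$, so it meets each of these $NI_n$ joint kernels only in zero. Mode-$n$ matrices that select the sets $S_m$ then give injectivity on $\mathbb R^{NI_n}\otimes V_n$. Lemma 3, part 1), yields $\mu_n(\mathcal F)\ge N$.

**Step 3: injectivity on the tangent space.** Fix the matrices of $\mathcal C$ so that these blocks are injective on $U$. Write a tangent vector as $\mathcal D=\mathcal D_0+\sum_k\mathcal D_k$, with $\mathcal D_0\in U$ and $\mathcal D_k\in U_k^\perp\otimes V_k$. If $\mathcal C$ annihilates $\mathcal D$, then $\mathcal D_1,\dots,\mathcal D_N$ determine $\mathcal D_0$.

For such a vector $\mathcal D\ne0$, let $\rho_k$ be the rank of $\mathcal D_k$ as an $(I_k-R_k)\times R_k$ matrix. Not all $\rho_k$ vanish. Fix these ranks and choose $n$ maximizing $\rho_nI_n$. The vectors in question form a set whose dimension is bounded by (5). Contracting $\mathcal D$ in mode $n$ with vectors in $U_n^\perp$ removes all terms except $\mathcal D_n$. Hence the row space of $\mathbf D_{[n]}$ contains a $\rho_n$-dimensional subspace of $V_n$. By Lemma 3, generically $\mathcal F$ annihilates none of these vectors.

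**Step 4: uniqueness.** Let $\mathcal M$ be the manifold of tensors of multilinear rank $\mathbf R$. Its closure $\overline{\mathcal M}$ consists of the tensors of multilinear rank at most $\mathbf R$. Let $f$ be the measurement map of $\mathcal C\cup\mathcal F$, restricted to $\overline{\mathcal M}$. By Step 3 and Fubini's theorem, for generic matrices $f$ is an immersion at almost every point of $\mathcal M$.

The values of $f$ with an infinite fiber form a set of dimension less than $\dim\mathcal M$. So do the immersion points mapped to these values, since $f$ has finite fibers on the set of immersion points. A generic $\mathcal X$ therefore has only finitely many competitors. The block set aside in Step 1 generically distinguishes $\mathcal X$ from each of them. ∎

For a generic core, the conditions in (2) are sufficient without any additional constant, because a generic $V_n$ meets the kernel of $\mathbf K^{(n,n)}$ only in zero. For other cores they can fail.

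**Example.** Let $N=3$ and $I_1=I_2=I_3=I\ge25$. Let the nonzero mode-1 slices of $\mathcal X$ be

$$\mathbf e_1\mathbf e_1^{\mathrm T},\qquad\mathbf e_1\mathbf e_2^{\mathrm T},\qquad\mathbf e_1\mathbf e_3^{\mathrm T},\qquad\sum_{i=1}^4\mathbf e_i\mathbf e_i^{\mathrm T}.$$

The multilinear rank is $(4,4,4)$, and the blocks $(I,2,2)$, $(2,I,2)$, $(2,2,I)$ and $(4,4,4)$ satisfy (2). Taking $Z$ to be the span of the first three slices gives $\mu_1\le2/3+8/I<1$. Thus $\mathcal X$ cannot be retrieved, whatever the generating matrices. The sufficiency statements of [1, Theorems 1 and 2] therefore need an assumption on the core. Their proof infers the rank of a matrix product from the ranks of its factors.

To cover all tensors, call $\mathbf a\in\mathbb N^N$ a *mode-$n$ test box* if

$$a_n=I_n,\qquad a_k\le R_k\ \ (k\ne n),\qquad\prod_{k\ne n}a_k\le R_n.$$

Let $\varphi_n$ be the least coverage of a mode-$n$ test box. We call the dimensions $(P_{mn})$ *$\mathbf R$-complete* if each fixed tensor of multilinear rank at most $\mathbf R$ can be retrieved with generic generating matrices.

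**Theorem 3.** *Consider a BRKS system with any number of blocks of any dimensions.*

1) *If the dimensions are $\mathbf R$-complete, then $\varphi(\mathbf R)\ge1$ and $\varphi_n\ge1$ for all $n$.*
2) *The dimensions are $\mathbf R$-complete if $\varphi_n\ge(N+1)\Gamma_N$ for all $n$ and either*
   - *there is a core block, or*
   - *$\varphi(\mathbf R)\ge4^N$ and $I_n\ge R_1\cdots R_N$ for all $n$.*

*Proof:* Part 1): Theorem 2 gives $\varphi(\mathbf R)\ge1$. Given a mode-$n$ test box $\mathbf a$, take a tensor whose nonzero mode-$n$ slices are the standard basis tensors indexed by $\prod_{k\ne n}[a_k]$. Its mode-$k$ rank is $a_k$ for $k\ne n$, and its mode-$n$ rank is $\prod_{k\ne n}a_k$. It can thus be retrieved. Theorem 1 with $Z=V_n$ gives $1\le\mu_n\le\varphi(\mathbf a)$.

Part 2): Let $\mathcal X\ne0$ have multilinear rank at most $\mathbf R$. Replace $P_{mn}$ by $\min(P_{mn},I_n)$ and the side $I_n$ of a mode-$n$ test box by $(N+1)I_n$. This divides its coverage by exactly $N+1$. Each $U_k$ lies in a space of dimension $R_k$, so Lemma 2 with $g=N-1$ and $r=R_n$ shows that $\mathbb R^{(N+1)I_n}\otimes V_n$ is resolved. By Lemma 3, generically $\mu_n\ge N+1$.

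Generic injectivity on $U$ follows from the core block or from Lemma 1. The assumption in Theorem 1, part 2), remains true when $\mathbf R$ is replaced by the multilinear rank of $\mathcal X$. That theorem completes the proof. ∎

Repeating each block $C$ times, with independent generating matrices, multiplies all these sums by $C$. The necessary conditions of Theorem 2 thus become sufficient after a number of repetitions that depends only on $N$. The same holds in Theorem 3 if there is a core block or all $I_n\ge R_1\cdots R_N$. One can also keep the number of blocks fixed and multiply every $P_{mn}$ by $C$, since each enlarged block contains $C$ independent copies of the original one.

**Remark.** Large coverages alone do not suffice in Theorem 3. Fix $C\in\mathbb N$ and take

$$N=3,\qquad L=64C,\qquad p=4C(L+1),\qquad R_n=R=4p,\qquad I_n=I=(L+1)p.$$

Use $L$ blocks $(p,p,p)$ and $CIR=p^3$ blocks $(1,1,1)$. Then $\varphi(\mathbf R)\ge C$ and all $\varphi_n\ge C$. With $\mathbf E=\sum_{i\le R}\mathbf e_i\mathbf e_i^{\mathrm T}$, the tensor $\mathcal X=\mathbf e_1\otimes\mathbf E+\mathbf E\otimes\mathbf e_1$ has multilinear rank $(R,R,R)$.

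In each mode, the $Lp$ rows of the large blocks are generically independent. We can therefore choose $\mathbf Y,\mathbf Z\in\mathbb R^{I\times p}$ with $\mathbf A^{(m,2)}\mathbf Y=\mathbf A^{(m,2)}\mathbf E\mathbf A^{(m,3)\mathrm T}$ and $\mathbf A^{(m,3)}\mathbf Z=\mathbf I_p$ for all large blocks. Replacing the first $\mathbf E$ by $\mathbf Y\mathbf Z^{\mathrm T}$, and the second one likewise, gives a tensor of mode ranks at most $2p$ that these blocks cannot distinguish from $\mathcal X$.

The three joint kernels of their generating matrices each have dimension $p$. The $p^3$ scalar blocks are generically invertible on the tensor product of these kernels. Adding a suitable element of that product therefore matches all measurements, with mode ranks at most $3p<R$. Hence $\mathcal X$ cannot be retrieved.

## 4. COUNTING THE MEASUREMENTS

We now take $N\ge3$, $I_n=I$ and $R_n=R\ge2$. Let $K(M)$ be the least number of measurements $\sum_m\prod_nP_{mn}$ among $\mathbf R$-complete dimensions with at most $M$ blocks. For comparison, (2) shows that $N+1$ blocks and $NIR+R^N$ measurements suffice for a generic tensor.

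**Theorem 4.** *With implied constants depending only on $N$, the following statements hold.*

1) *For all $M\ge2$,*
$$K(M)=\Omega\left(IR\left(\frac{\log R}{\log M}\right)^{N-2}+R^N\right).$$
2) *If $R$ is sufficiently large in terms of $N$ and $(\log_2R)^{2N}\le M\le R$, then this order is attained, with retrieval by Algorithm 1.*
3) *If $I\ge R^{N-1}$, then $K(N+1)=\Theta(IR^{N-1})$.*

*Proof:* Put $d=N-1$.

Part 1): The inequality $\varphi(\mathbf R)\ge1$ gives $K(M)\ge R^N$. Let $q=\lfloor\log_2R\rfloor$. Consider the $\Theta(q^{d-1})$ test boxes $(2^{\alpha_1},\dots,2^{\alpha_d},I)$, where the $\alpha_k$ are nonnegative integers with sum $q$.

For block $m$, put $\mathbf p_m=(\log_2P_{mk})_{k\le d}$, $t_m=\sum_kp_{mk}-q$ and $w_m=\min(P_{mN}/I,1)$. Its contribution to the coverage of such a box is

$$w_m2^{(t_m-\|\boldsymbol\alpha-\mathbf p_m\|_1)/2},\quad\text{where}\quad\|\boldsymbol\alpha-\mathbf p_m\|_1\ge|t_m|.$$

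This is at most $2^{t_m}$. The blocks with $2^{t_m}\le1/(2M)$ thus contribute at most $1/2$ in total, and by Theorem 3 the others contribute at least $1/2$.

For $j\ge0$, at most $(2|t_m|+2j+3)^{d-1}$ vectors $\boldsymbol\alpha$ satisfy $\|\boldsymbol\alpha-\mathbf p_m\|_1<|t_m|+j+1$. Summed over all $\boldsymbol\alpha$, the contribution of a block with $2^{t_m}>1/(2M)$ is therefore

$$O\left(w_m\min(1,2^{t_m})(1+|t_m|)^{d-1}\right)=O\left(w_m2^{t_m}(\log M)^{d-1}\right).$$

It follows that $\sum_mw_m2^{t_m}=\Omega((q/\log M)^{d-1})$. The number of measurements is at least $I2^q\sum_mw_m2^{t_m}$, which gives the bound.

Part 2): Let $T=\lfloor M^{1/(4N)}\rfloor$, which is at least 2 for large $R$. Let $q=\lfloor\log_TR\rfloor\ge4N$ and $v=T^{q-d+1}$, so that $R/T^d\le v\le R$. For each mode $n$, use all blocks with dimension $I$ in mode $n$ and dimensions $T^{j_1},\dots,T^{j_d}$ in the other modes, where the $j_k$ are nonnegative integers with sum $q-d+1$. Repeat each block $\lceil\Gamma_dR/v\rceil$ times. Add one core block $(R,\dots,R)$.

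Any box in $d$ modes with integer sides and volume at most $R$ lies in a box with real sides $a_k\ge1$ and volume exactly $R$. Since $\sum_k\lfloor\log_Ta_k\rfloor\ge q-d+1$, one of the chosen shapes fits inside the latter box. Each copy of that shape contributes $v/R$, so both boxes have coverage at least $\Gamma_d$. Lemma 2 with $g=d$ shows that every $V_n$ is resolved, and Algorithm 1 succeeds generically.

There are at most $(q+1)^{d-1}$ shapes per mode. The number of blocks is $O(T^d(q+1)^{d-1})=O(M^{3/4})$, which is at most $M$ for large $R$. The number of measurements is $O(IR(q+1)^{d-1})+R^N$, and $q+1=O(\log R/\log M)$.

Part 3): For the upper bound, use one uncompressed block per mode with all other dimensions equal to $R$, together with a core block, as in [2].

For the lower bound, call a block long in mode $n$ if $P_{mn}\ge I/(2N+2)$. A block that is long in two modes already has $\Omega(I^2)=\Omega(IR^{N-1})$ measurements. If there is no such block, some mode $n$ has at most one long block, because $N+1<2N$. The other blocks contribute at most $1/2$ to each mode-$n$ test box. By Theorem 3, the long block exists and contributes at least $1/2$. For $k\ne n$, the test box with $a_k=R$ then forces $P_{mk}\ge R/2$. This block has $\Omega(IR^{N-1})$ measurements. ∎

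## 5. CONCLUSION AND FURTHER WORK

For exact data, we have determined which BRKS systems retrieve a generic tensor of given multilinear rank, up to a factor that depends only on the order. We have obtained an equally sharp criterion for all tensors of bounded multilinear rank, provided that there is a core block or that all tensor dimensions are at least the number of core entries. The two requirements differ considerably. For fixed $N\ge3$ and $I\ge R^{N-1}$, a generic tensor can be retrieved from $O(IR)$ measurements in $N+1$ blocks, whereas the same count for every tensor requires a number of blocks that grows as a power of $R$.

The constants in our sufficient conditions are large, and we have not tried to optimize them. Stability under noise, efficient algorithms when every block compresses every mode, and analogous criteria for the canonical polyadic and tensor train decompositions are left for further work.
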